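# Corner Conditions and Existence of Broken Minimizers for Fractional Calculus of Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the corners of minimizers of a Riemann–Liouville integral of order $\beta>0$ whose Lagrangian depends, not necessarily convexly, on the Caputo derivative of order $0<\alpha<1$. Every corner satisfies an inequality that is additional to the two Weierstrass–Erdmann conditions and has no classical counterpart. For $\beta\le\alpha$, the strict form of this inequality replaces convexity in the existence theorem. For nondegenerate double-well Lagrangians and $\beta=\alpha$, it also forces every minimizer to have finitely many corners. If the inequality is reversed, a minimizer cannot change wells at all. For $\beta\le\alpha/2$, corners can accumulate at the final time. The results are illustrated by polynomial examples.

**Keywords:** fractional calculus of variations, Caputo derivative, corner conditions, nonconvex problems, chattering

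## 1 Introduction

When the Lagrangian of a classical variational problem is not convex in the velocity, a minimizer may have corners. The conditions that hold there were found by Weierstrass and Erdmann. Nonconvexity also causes two difficulties. The minimum may not be attained, as in Bolza's example
$$\int_0^1\big[(\dot x^2-1)^2+x^2\big]\,dt\to\min,\qquad x(0)=x(1)=0,$$
and a minimizer may have infinitely many corners, a behaviour known in optimal control from Fuller's example [9]. For classical existence results without convexity see [6], and for a recent study of piecewise regular extremals see [1].

In the fractional theory, Ferreira [8] and Bourdin and Ferreira [4] proposed writing the cost as a Riemann–Liouville integral. This leads to the problem
$$(P)\qquad J(x)=\int_0^1(1-t)^{\beta-1}L\big(t,x(t),({}^cD^\alpha_{0+}x)(t)\big)\,dt\to\min,\qquad x(0)=x_0,\quad x(1)=x_1 .$$
Yusubov, Yusubov and Mahmudov [13] derived its Euler–Lagrange equation in integral form and showed that the cases $\beta\le\alpha$ and $\beta>\alpha$ behave differently. They treated the Legendre condition in the class $PC^\alpha$ of functions whose Caputo derivative is continuous except for finitely many jumps. In [14] they obtained the Weierstrass condition and both Weierstrass–Erdmann conditions. These works assume that a minimizer in $PC^\alpha$ is given. The fractional existence theorem of [5] assumes convexity and does not address corners.

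This raises the question studied here: **when does a nonconvex problem $(P)$ actually have a minimizer in $PC^\alpha$?** To our knowledge it has not been considered before.

The answer is governed by one number. If the Weierstrass–Erdmann conditions allow a jump between the velocities $y_-$ and $y_+$, put
$$\kappa=\tfrac14\big\langle L_x(t,x,y_+)-L_x(t,x,y_-),\;y_+-y_-\big\rangle. \tag{1}$$
For $\alpha=\beta=1$ the sign of $\kappa$ is irrelevant, because adding the null Lagrangian $c\langle x,y\rangle$ changes $\kappa$ at will. For $0<\alpha<1$ we prove the following, under growth and nondegeneracy assumptions stated in Section 4.

1. At every corner $\kappa\le0$ (Theorem 4.1).
2. Where two wells compete and $\kappa>0$, the Caputo derivative of a minimizer is continuous. Where $\kappa<0$, its discontinuities are isolated jumps (Theorem 4.2).
3. If $\beta\le\alpha$ and $\kappa<0$ for all competing pairs, the minimum is attained (Theorem 4.3).
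4. If moreover $\beta=\alpha$ and at most two wells compete, every minimizer belongs to $PC^\alpha$ (Theorem 4.4). For $\beta\le\alpha/2$ this can fail (Example 4.2).

For instance, adding $-\varepsilon\,x\cdot{}^cD^\alpha_{0+}x$ to the Lagrangian makes the fractional Bolza example solvable exactly when $\varepsilon>0$.

The main difficulty is that the derivative of a minimizer is a priori only measurable. We show that on small scales the memory of the state and that of the adjoint variable combine into the symmetric kernel $|t-\tau|^{\alpha-1}$, with coefficient $\kappa$. For $\kappa>0$ the resulting model is a two-phase fractional obstacle problem. Our conclusion is then analogous to the separation of phases of Allen, Lindgren and Petrosyan [2], although the proof is different. For $\kappa<0$ the model is a form of the fractional unstable obstacle problem [3]. We classify its minimizers by comparison with their translates, an idea taken from Cinti, Serra and Valdinoci [7], who refine an argument of Savin and Valdinoci. The existence proof uses Young's generalized curves [12] and a second-order test of the kind used for singular controls.

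The paper is organized as follows. Section 2 contains notation and preliminary estimates. Section 3 proves four lemmas on two-valued functions. Section 4 contains the theorems and examples.

## 2 Notation and preliminaries from fractional calculus

Throughout, $0<\alpha<1$, $\beta>0$, $w(t)=(1-t)^{\beta-1}$, and $L=L(t,x,y)$ is of class $C^2$ on $\mathbb R\times\mathbb R^n\times\mathbb R^n$. We fix
$$0<\delta<\min\{\alpha,1-\alpha\}$$
and write $\Delta_hf(t)=f(t+h)-f(t)$. The letters $c,C$ denote positive constants. Standard facts on fractional integrals can be found in [11].

For $g\in L^\infty(0,1)$ put
$$I^\alpha g(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}g(\tau)\,d\tau,\qquad Sg(t)=\frac1{\Gamma(\alpha)w(t)}\int_t^1(\tau-t)^{\alpha-1}w(\tau)g(\tau)\,d\tau,$$
with $Sg(1)=0$. The operator $S$ is the one used in [13]. Fubini's theorem and the Beta integral give
$$\int_0^1w\langle g,I^\alpha v\rangle=\int_0^1w\langle Sg,v\rangle,\qquad S1(t)=\frac{B(\alpha,\beta)}{\Gamma(\alpha)}(1-t)^\alpha. \tag{2}$$

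**Definition 2.1.** A function $x$ is *admissible* if $x=x_0+I^\alpha u$ with $u\in L^\infty((0,1),\mathbb R^n)$ and $x(1)=x_1$. Then $u={}^cD^\alpha_{0+}x$. It is a *strong local minimizer* if $J(\tilde x)\ge J(x)$ for all admissible $\tilde x$ close to $x$ in the uniform norm. A *corner* is a point of $(0,1)$ at which $u$ has distinct one-sided limits. We write $x\in PC^\alpha$ if $u$ is continuous on $[0,1]$ except for finitely many corners.

Limits, continuity and monotonicity of measurable functions are understood after modification on a null set. A strong local minimizer within $PC^\alpha$ is also one in the sense above. To see this, approximate a competitor's derivative boundedly almost everywhere by continuous functions, and restore the end value by adding small constants.

For bounded, compactly supported $f,g$ on $\mathbb R$ put
$$Kf(t)=\int|t-\tau|^{\alpha-1}f(\tau)\,d\tau,\qquad K(f,g)=\int g\,Kf .$$
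Then $K(f,f)=c_\alpha\int|\xi|^{-\alpha}|\hat f(\xi)|^2d\xi$ with $c_\alpha>0$.

Let $a_+^{\alpha-1}$ equal $a^{\alpha-1}$ for $a>0$ and $0$ otherwise. For $f\in L^\infty(\mathbb R)$ define
$$K_h^\pm f(t)=\int\Big[\big(\pm(t+h-\tau)\big)_+^{\alpha-1}-\big(\pm(t-\tau)\big)_+^{\alpha-1}\Big]f(\tau)\,d\tau,\qquad K_h=K_h^++K_h^- .$$
For compactly supported $f$ we have $K_hf=K\Delta_hf$. The kernel in brackets has integral $0$ and $L^1$ norm $2|h|^\alpha/\alpha$. It is $O(|h||t-\tau|^{\alpha-2})$ for $|t-\tau|\ge2|h|$. By scaling we obtain three properties.

- **(K1)** $K_h^\pm1=0$ and $|K_h^\pm f|\le\frac2\alpha|h|^\alpha\|f\|_\infty$.
- **(K2)** If $|f(\tau)|\le|\tau-t|^\delta$ for a.e. $\tau$, then $|K_h^\pm f(t)|\le C|h|^{\alpha+\delta}$.
- **(K3)** If $f(\tau)\to0$ as $\tau\to t$, then $K_h^\pm f(t)=o(|h|^\alpha)$ as $h\to0$.

**Lemma 2.1.** *Let $g\in L^\infty(0,1)$ be extended by zero, and let $t,t+h\in[0,1]$. Then $\Gamma(\alpha)\Delta_hI^\alpha g(t)=K_h^+g(t)$, and for $0<|h|\le(1-t)/4$,*
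$$\Gamma(\alpha)\Delta_hSg(t)=K_h^-g(t)+O\big(|h|^{\alpha+\delta}(1-t)^{-\delta}\big).$$
*The functions $I^\alpha g$ and $Sg$ are $\alpha$-Hölder on $[0,1]$.*

*Proof.* The first identity is immediate. Put $s=1-t$. Since $\Gamma(\alpha)\Delta_h(wSg)=K_h^-(wg)$, the error in the second identity equals
$$K_h^-\Big[\Big(\frac{w}{w(t)}-1\Big)g\Big](t)+\Gamma(\alpha)\,Sg(t+h)\Big(1-\frac{w(t+h)}{w(t)}\Big).$$
The last term is $O(|h|s^{\alpha-1})$ by (2). For $|\tau-t|\le s/2$ we have $|w(\tau)/w(t)-1|\le C(|\tau-t|/s)^\delta$, so (K2) applies to this part of the first term. On $(t+s/2,1)$ the kernel is $O(|h|s^{\alpha-2})$ and the integral of $w/w(t)+1$ is $O(s)$. Finally, $|h|s^{\alpha-1}\le|h|^{\alpha+\delta}s^{-\delta}$.

Hölder continuity follows from (K1), together with the bound $|Sg(t)|\le Cs^\alpha$ when $h>s/4$. ∎

**Lemma 2.2** (Ingham [10]). *Let the real numbers $\xi_j$ satisfy $|\xi_j-\xi_{j'}|\ge d>0$ for $j\ne j'$, and let $T>\pi/d$. Then every finite sum satisfies*
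$$\int_{-T}^T\Big|\sum_j a_je^{i\xi_j\theta}\Big|^2d\theta\ge c(d,T)\sum_j|a_j|^2 .$$

## 3 The fundamental lemmas on switching functions

In this section $m$ is a scalar function. In Section 4 it will record which of two wells is occupied.

**Lemma 3.1.** *Let $m:\mathbb R\to[-1,1]$ be measurable, and let $\phi$ satisfy $\Delta_h\phi=K_hm$ for all $h$. Suppose that*
$$\int\phi f+\tfrac12K(f,f)\le0 \tag{3}$$
*for every compactly supported measurable $f$ with $|m+f|\le1$. Then $m$ is monotone and takes only the values $\pm1$.*

*Proof.* Suppose $|m|\le1-\varepsilon$ on a bounded set $A$ of positive measure. Adding (3) for $f=\pm\varepsilon1_A$ gives $K(1_A,1_A)\le0$, which is false. Hence $|m|=1$ a.e.

Fix $h>0$ and $A=(-a,a)$. Put $g=\Delta_hm$, $g_\pm=\max\{\pm g,0\}$ and $f_\pm=g_\pm1_A$. The pair $m(\cdot+h),\phi(\cdot+h)$ also satisfies (3). Test the original pair with $f_+$ and $-f_-$, test the translated pair with $-f_+$ and $f_-$, and add. This gives
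$$K(f_+,f_+)+K(f_-,f_-)\le\int_Ag\,\Delta_h\phi,$$
or equivalently
$$2K(f_+,f_-)\le\int_Ag\,\big[K_hm-K(g1_A)\big].$$
For $t\in A$ the bracket equals $\lim_{b\to\infty}\int_{a<|\tau|<b}|t-\tau|^{\alpha-1}g(\tau)\,d\tau$. The integral of $g$ over any interval is at most $2h$ in absolute value. By the second mean value theorem, the bracket is at most $4h(a-|t|)^{\alpha-1}$ in absolute value. Therefore
$$K(f_+,f_-)\le2h\int_{-a}^a|g(t)|\,(a-|t|)^{\alpha-1}dt. \tag{4}$$

Let $V_\pm(R)=h^{-1}\int_{-R}^Rg_\pm$ and $V=V_++V_-$. For $a\in(R,2R)$, the left side of (4) is at least $(2R)^{\alpha-1}h^2V_+(R)V_-(R)$. Averaging over these $a$ yields
$$V_+(R)V_-(R)\le\tfrac4\alpha V(2R).$$
Since $|V_+-V_-|\le2$, we get $V(R)^2\le4+\frac{16}\alpha V(2R)$.

Put $C_0=2+16/\alpha$. If $V(R)>C_0$ for some $R$, iteration gives
$$V(2^jR)\ge C_0\big(V(R)/C_0\big)^{2^j},$$
which contradicts $V(2^jR)\le2^{j+2}R/h$. Thus $\int|\Delta_hm|\le C_0h$ for all $h>0$. So $m$ has bounded variation and hence finitely many jumps.

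Now $g$ has compact support. Letting $a\to\infty$ in (4) gives $K(g_+,g_-)=0$, so $g$ does not change sign. For small $h$ this shows that $m$ cannot have both an upward and a downward jump. ∎

The next lemma turns approximate monotonicity at every scale into exact monotonicity.

**Lemma 3.2.** *Let $m:(-2,2)\to\{-1,1\}$ be measurable. Suppose that for every interval $A\subset(-2,2)$ there is a monotone $m_A:A\to\{-1,1\}$ with*
$$\int_A|m-m_A|\le|A|/8. \tag{5}$$
*Then $m$ is monotone on $(-\frac14,\frac14)$.*

*Proof.* Put
$$M(t,r)=\frac1{2r}\int_{t-r}^{t+r}m,\qquad E(t,r)=\frac1{2r}\Big(\int_t^{t+r}m-\int_{t-r}^tm\Big).$$
For a single upward jump at $t+\theta$ one has $E(t,r)=\max\{1-|\theta|/r,0\}$.

Let $|t|<\frac14$, $r\le\frac12$ and $A=(t-2r,t+2r)$. Replacing $m$ by $m_A$ changes $M(t,r)$, $M(t-r,r)$ and $E(t,r)$ by at most $\frac14$. It changes $E(t,2r)$ by at most $\frac18$. If $E(t,r)\ge\frac12$, then $m_A$ jumps upward within distance $3r/4$ of $t$. Hence
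$$E(t,r)\ge\tfrac12\quad\Longrightarrow\quad E(t,2r)\ge\tfrac58-\tfrac18=\tfrac12. \tag{6}$$

Suppose $m$ is not nonincreasing on $(-\frac14,\frac14)$. Then this interval contains Lebesgue points $a<b$ with $m(a)=-1$ and $m(b)=1$. For small $r=2^{-j}$ we have $M(\cdot,r)<0$ on $[a,a+r]$ and $M(b,r)>0$.

Let $t$ be the first zero of $M(\cdot,r)$ in $(a,b)$. Then $M(t-r,r)<0$, and $m_A$ jumps within distance $r/4$ of $t$. A downward jump would give $M(t-r,r)\ge\frac34-\frac14>0$. So the jump is upward, and $E(t,r)\ge\frac12$. By (6), $E(t,1)\ge\frac12$.

If $m$ is also not nondecreasing, the same argument gives $t'\in(-\frac14,\frac14)$ with $E(t',1)\le-\frac12$. This is impossible, because $E(\cdot,1)$ is $2$-Lipschitz and $|t-t'|<\frac12$. ∎

**Lemma 3.3.** *Let $U$ be a bounded open interval, and let $m$ be measurable, equal to $\pm1$ on $U$ and to $0$ elsewhere. Suppose that on every compact $A\subset U$, for all small $h>0$,*
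$$\Delta_hm\cdot K_hm\le C_A\,h^{\alpha+\delta}|\Delta_hm|\quad\text{a.e.}$$
*Then $m$ is constant on $U$.*

*Proof.* Write $g=\Delta_hm$. Say that $(Q_\theta)$ holds if $\int_A|g|=O(h^\theta)$ for every compact $A\subset U$. Clearly $(Q_0)$ holds. We show that $(Q_\theta)$ implies $(Q_{\theta+\delta})$ when $0\le\theta\le1$.

Let $\eta\in C_c^\infty(U)$. The kernel $|t-\tau|^{\alpha-1}(\eta(\tau)-\eta(t))$ has $\tau$-derivative $O(|t-\tau|^{\alpha-1})$. Moving the difference from $m$ to this kernel gives $K(\eta g)-\eta Kg=O(h)$. By the hypothesis,
$$K(\eta g,\eta g)\le C(h^{\alpha+\delta}+h)\int_{\operatorname{supp}\eta}|g|\le Ch^{\alpha+\delta+\theta}.$$

Put $v=\eta m$. The function $\Delta_hv-\eta g$ is $O(h)$ and has bounded support. Since the form $K$ is positive,
$$K(\Delta_hv,\Delta_hv)\le2K(\eta g,\eta g)+Ch^2\le Ch^{\alpha+\delta+\theta}.$$
The Fourier representation of $K$ now gives
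$$\int_{1/h\le|\xi|\le2/h}|\hat v|^2\le Ch^{\theta+\delta}.$$
As $0<\theta+\delta<2$, summing over dyadic ranges of $\xi$ yields
$$\|\Delta_hv\|_2^2\le C\int\min\{1,h^2\xi^2\}\,|\hat v|^2\le Ch^{\theta+\delta}.$$
Take $\eta=1$ near $A$ and use $|g|^2=2|g|$ there. This proves $(Q_{\theta+\delta})$.

After finitely many steps, $(Q_\theta)$ holds with $\theta>1$. Then $m'=0$ in $U$ in the sense of distributions. ∎

The last lemma concerns the ends of the interval. The relation between $\alpha$ and $\beta$ enters through it.

**Lemma 3.4.** *Let $\gamma\ge\alpha$ and*
$$\omega(r)=r^{\gamma-1}(1-r)_+^{\alpha-1}+(r-1)_+^{\alpha-1}-r^{\alpha-1},\qquad r>0 .$$
*Let $0<s_{j+1}\le\vartheta s_j$ for $j\ge1$, where $\vartheta<1$. Let $m\in L^\infty(0,\infty)$ equal $(-1)^j$ on $(s_{j+1},s_j)$. Then the sequence $\Phi_j=\int_0^\infty\omega(r)m(s_jr)\,dr$ does not converge.*

*Proof.* The function $\omega$ is integrable, so changing $m$ on $(s_1,\infty)$ changes $\Phi_j$ by $o(1)$. We may therefore assume that $m=1+2\sum_j(-1)^j1_{(0,s_j)}$.

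Put $G(r)=\int_0^r\omega$. Since $\int_0^r|\omega|\le Cr^\alpha$ for $r\le1$,
$$\Phi_j=G(\infty)+2\sum_{j'\ge1}(-1)^{j'}G(s_{j'}/s_j).$$
Let $N$ be even. The terms with $j\le N<j'$ are $O(\vartheta^{\alpha(j'-j)})$, so their sum is bounded. Symmetrizing the remaining terms gives
$$\sum_{j=1}^N(-1)^j\Phi_j=\sum_{j,j'=1}^N(-1)^{j+j'}\Big[G\Big(\frac{s_{j'}}{s_j}\Big)+G\Big(\frac{s_j}{s_{j'}}\Big)-G(\infty)\Big]+O(1). \tag{7}$$

Write $(1-r)^{\alpha-1}=\sum_{l\ge0}c_lr^l$. Here $c_0=1$, $c_l>0$ and $c_l=O(l^{-\alpha})$. Integrating $\omega$ termwise over $(0,e^{-|\xi|})$ and $(e^{|\xi|},\infty)$ gives
$$G(e^\xi)+G(e^{-\xi})-G(\infty)=\sum_{l\ge0}c_l\Big[\frac{e^{-(l+\gamma)|\xi|}}{l+\gamma}-\frac{e^{-|l-\alpha||\xi|}}{|l-\alpha|}\Big]=-\int e^{i\xi\theta}F(\theta)\,d\theta,$$
where
$$F(\theta)=\frac1\pi\sum_{l\ge0}c_l\Big[\frac1{(l-\alpha)^2+\theta^2}-\frac1{(l+\gamma)^2+\theta^2}\Big].$$
Because $\gamma\ge\alpha$, every term of $F$ is nonnegative. The term with $l=1$ is continuous and strictly positive.

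The numbers $\log s_j$ are uniformly separated. By Lemma 2.2, the right side of (7) equals
$$-\int F(\theta)\Big|\sum_{j=1}^N(-1)^js_j^{i\theta}\Big|^2d\theta+O(1)\le-cN+O(1).$$
If $\Phi_j$ converged, the left side of (7) would be $o(N)$. ∎

## 4 Corner conditions and existence theorems for the fractional variational problem

### 4.1 The increment of the functional

Let $\nu=(\nu_t)$ be a measurable family of probability measures supported in one ball of $\mathbb R^n$. Write $\nu_t[\psi]=\int\psi(y)\,d\nu_t(y)$, and put
$$u(t)=\nu_t[y],\qquad x=x_0+I^\alpha u,\qquad J(\nu)=\int_0^1w(t)\,\nu_t[L]\,dt .$$
Inside square brackets, $L$ and its derivatives are evaluated at $(t,x(t),y)$. We call $\nu$ a *generalized curve* if $x(1)=x_1$. Admissible functions correspond to families of Dirac masses.

Given $k\in\mathbb R^n$, define
$$q(t)=\nu_t[L_x],\qquad p(t)=k(1-t)^{\alpha-\beta}-Sq(t),\qquad \ell(t,y)=L(t,x(t),y)-\langle p(t),y\rangle. \tag{8}$$
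Let $Y(t)$ be the set of global minimum points of $\ell(t,\cdot)$.

Part (a) of the next lemma is a measurable version of the Euler–Lagrange and Weierstrass conditions of [13, 14]. Part (b) retains the next term of the expansion.

**Lemma 4.1.** *Let $\nu$ be either a strong local minimizer of $(P)$ or a minimizer among all generalized curves. Then there is $k\in\mathbb R^n$, possibly zero, with the following properties.*

*(a) For a.e. $t$, the measure $\nu_t$ is supported in $Y(t)$.*

*(b) Fix a ball of $\mathbb R^n$. There are $r_0,C>0$ such that the following holds. Let $A=(t-r,t+r)\subset(0,1)$, $s=1-t$ and $r\le\min\{r_0,s/4\}$. Let $\nu+\zeta$ be a family of probability measures supported in that ball, with $\zeta_\tau=0$ for $\tau\notin A$. In the first case, assume that $\nu+\zeta$ consists of Dirac masses. Then*
$$\int_Aw\Big\{\zeta_\tau[\ell]+\big\langle\zeta_\tau[L_x],I^\alpha(\zeta[y])(\tau)\big\rangle\Big\}d\tau\ge-C\,w(t)\,r^{1+\alpha}\Big(\frac rs\Big)^{\delta}\big(1+s^{\alpha-\beta}\big). \tag{9}$$

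*Proof.* Let $v\in L^\infty$ satisfy $I^\alpha v(1)=0$, that is, $\int w\,(1-t)^{\alpha-\beta}v=0$. Translate $\nu_t$ by $\varepsilon v(t)$ and differentiate at $\varepsilon=0$. By (2),
$$\int w\,\langle\nu_t[L_y]+Sq,v\rangle=0 .$$
Hence there is $k$ such that $\nu_t[L_y]=p(t)$ a.e., and
$$\int_0^1w\big(\langle q,I^\alpha v\rangle+\langle p,v\rangle\big)=0\qquad\text{whenever }I^\alpha v(1)=0. \tag{10}$$

To prove (b), put $z=I^\alpha(\zeta[y])$ and $\lambda=-\Gamma(\alpha+1)z(1)$. Translating every measure of $\nu+\zeta$ by $\lambda$ gives a generalized curve. Its trajectory is within $Cr^\alpha$ of $x$, so its cost is at least $J(\nu)$ when $r_0$ is small.

Expand this cost by Taylor's formula and subtract (10) with $v=\zeta[y]+\lambda$. We find that the left side of (9) is at least
$$-C\Big(|\lambda|\int_Aw+|\lambda|^2+\int_0^1w|z|^2\Big).$$
The function $z$ vanishes for $\tau<t-r$ and satisfies $|z(\tau)|\le Cr(r+|\tau-t|)^{\alpha-1}$. Consequently,
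$$|\lambda|\le Crs^{\alpha-1},\qquad|z(\tau)|^2\le Cr^{1+\alpha+\delta}|\tau-t|^{\alpha-\delta-1}.$$
After division by $w(t)r^{1+\alpha}$, the three error terms are bounded respectively by constant multiples of
$$(r/s)^{1-\alpha},\qquad(r/s)^{1-\alpha}s^{\alpha-\beta},\qquad(r/s)^\delta s^\alpha .$$
This proves (9).

To prove (a), let $\nu+\zeta$ be the Dirac mass at a fixed $y$ on $A$. Divide (9) by $r$ and let $r\to0$ at a Lebesgue point $t$ of $\tau\mapsto\nu_\tau[\ell]$. This gives $\ell(t,y)\ge\nu_t[\ell]$ for every $y$. ∎

### 4.2 The third corner condition

At a corner $\sigma$, Lemma 4.1(a) and the continuity of $p$ give $u(\sigma\pm)\in Y(\sigma)$. This contains both Weierstrass–Erdmann conditions. For $\alpha<1$ there is one more.

**Theorem 4.1.** *Let $0<\alpha<1$ and $\beta>0$. If $\sigma$ is a corner of a strong local minimizer $x$ of $(P)$, and $y_\pm=u(\sigma\pm)$, then*
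$$\big\langle L_x(\sigma,x(\sigma),y_+)-L_x(\sigma,x(\sigma),y_-),\;y_+-y_-\big\rangle\le0 .$$

*Proof.* Let $[u]$ and $[q]$ denote the jumps at $\sigma$. Apply Lemma 2.1 at $\sigma$ with increments $\pm h$. By (K1) and (K3), we may replace $u$ by $[u]1_{(\sigma,\infty)}$ and $q$ by $-[q]1_{(-\infty,\sigma)}$, with errors $o(h^\alpha)$. Thus
$$x(\sigma+h)-x(\sigma-h)=\frac{[u]h^\alpha}{\Gamma(\alpha+1)}+o(h^\alpha),\qquad p(\sigma+h)-p(\sigma-h)=-\frac{[q]h^\alpha}{\Gamma(\alpha+1)}+o(h^\alpha).$$
Put $\psi(t)=\ell(t,u(\sigma+h))-\ell(t,u(\sigma-h))$. For a.e. small $h>0$, Lemma 4.1(a) gives $\psi(\sigma+h)\le0\le\psi(\sigma-h)$. Hence
$$0\ge\psi(\sigma+h)-\psi(\sigma-h)=\frac{2\langle[q],[u]\rangle}{\Gamma(\alpha+1)}h^\alpha+o(h^\alpha).$$
Divide by $h^\alpha$ and let $h\to0$. ∎

### 4.3 Behaviour of a minimizer near a double point

In this subsection we assume that $L(t,x,y)/|y|\to\infty$ as $|y|\to\infty$, locally uniformly in $(t,x)$. The set of minimum points of $L(t,x,\cdot)-\langle p,\cdot\rangle$ is then nonempty, compact and upper semicontinuous in $(t,x,p)$.

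**Definition 4.1.** A time $\sigma$ is a *simple point*, respectively a *double point*, of a strong local minimizer if $Y(\sigma)$ has exactly one, respectively two, elements and $L_{yy}(\sigma,x(\sigma),\cdot)$ is positive definite at each of them. At a double point, $\kappa(\sigma)$ denotes the number (1) for these two elements.

Near a simple point, $u$ is continuous by the implicit function theorem.

**Theorem 4.2.** *Let $0<\alpha<1$ and $\beta>0$. Let $\sigma$ be a double point of a strong local minimizer of $(P)$. Assume that either $\sigma\in[0,1)$, or $\sigma=1$ and $\beta=\alpha$.*

*1) If $\kappa(\sigma)>0$, then $u$ is continuous in a neighbourhood of $\sigma$ in $[0,1]$.*

*2) If $\kappa(\sigma)<0$, then $u$ is continuous in such a neighbourhood, except possibly for a corner at $\sigma$.*

*Proof.* **Step 1. The switching function.** Near $(\sigma,x(\sigma),p(\sigma))$, the equation $L_y=p$ has two $C^1$ solutions $y_\pm(t,x,p)$ through the elements of $Y(\sigma)$. Every minimum point is one of them. Put
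$$\Psi(t,x,p)=\tfrac12\big(L(t,x,y_-)-\langle p,y_-\rangle\big)-\tfrac12\big(L(t,x,y_+)-\langle p,y_+\rangle\big),$$
and write
$$y_\pm=\bar y\pm e,\qquad L_x(t,x,y_\pm)=\bar q\pm d .$$
Then $\Psi_x=-d$ and $\Psi_p=e$, and both are $C^1$.

Let $U$ be the intersection of $(0,1)$ with a small open interval centred at $\sigma$, and let $\rho(t)=\operatorname{dist}(t,\mathbb R\setminus U)$. By Lemma 2.1 and the assumption on $\sigma$, the functions $x$ and $p$ are $\alpha$-Hölder on $\overline U$, and $(1-t)^{\alpha-\beta}$ is bounded there.

Evaluate $\bar y,e,\bar q,d$ along $(t,x(t),p(t))$, and put
$$\phi(t)=\Psi(t,x(t),p(t)),\qquad\kappa(t)=\langle d(t),e(t)\rangle .$$
All these functions are $\alpha$-Hölder. We take $U$ so small that $\kappa$ is bounded away from zero on it.

By Lemma 4.1(a), there is a measurable $m:U\to\{-1,1\}$ such that
$$u=\bar y+me,\qquad q=\bar q+md,\qquad m\phi=|\phi|\qquad\text{a.e. on }U. \tag{11}$$
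Extend $m$ by zero. Taylor's formula gives, for $t,t+h\in\overline U$,
$$\Delta_h\phi(t)=-\langle d(t),\Delta_hx(t)\rangle-\langle e(t),\Delta_hSq(t)\rangle+O(|h|^{\alpha+\delta}). \tag{12}$$
For $t\in U$ and a.e. $\tau\in\mathbb R$ we have
$$|u(\tau)-\bar y(t)-m(\tau)e(t)|+|q(\tau)-\bar q(t)-m(\tau)d(t)|\le C\big(|\tau-t|/\rho(t)\big)^\delta .$$
Lemma 2.1, (K1) and (K2) therefore turn (12) into
$$\Gamma(\alpha)\Delta_h\phi(t)=-\kappa(t)K_hm(t)+O\big(|h|^{\alpha+\delta}\rho(t)^{-\delta}\big),\qquad|h|\le\rho(t)/4. \tag{13}$$

**Step 2. The case $\kappa>0$.** By (11), $\Delta_hm\,\Delta_h\phi\ge0$ for a.e. $t$ with $t,t+h\in U$. Together with (13), this is the hypothesis of Lemma 3.3. So $m$ is constant on $U$, which proves 1).

**Step 3. Rescaling in the case $\kappa<0$.** Let $t_j\in U$ and $r_j>0$ satisfy $r_j/\rho(t_j)\to0$. Put
$$m_j(\tau)=m(t_j+r_j\tau),\qquad\phi_j(\tau)=\frac{\Gamma(\alpha)\,\phi(t_j+r_j\tau)}{|\kappa(t_j)|\,r_j^\alpha}.$$
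We claim that a subsequence of $m_j$ converges in $L^1_{\rm loc}(\mathbb R)$ to a monotone function with values $\pm1$.

By (13), $\phi_j(\tau)-\phi_j(0)=K_\tau m_j(0)+o(1)$ locally uniformly. If $\phi_j(0)$ is unbounded, then (K1) and (11) give a subsequence of $m_j$ converging to $1$ or to $-1$.

Otherwise, pass to a subsequence such that $m_j\to m_\infty$ weak-$*$ in $L^\infty(\mathbb R)$ and $\phi_j(0)$ converges. The functions $\tau\mapsto K_\tau m_j(0)$ are equicontinuous by (K1). Hence $\phi_j\to\phi_\infty$ locally uniformly, and $\Delta_h\phi_\infty=K_hm_\infty$.

Let $f$ be supported in $(-R,R)$, with $|m_\infty+f|\le1$. Choose $\tilde m_j:(-R,R)\to\{-1,1\}$ converging weak-$*$ to $m_\infty+f$, and put $f_j=(\tilde m_j-m_j)1_{(-R,R)}$. On $A=(t_j-Rr_j,t_j+Rr_j)$, replace $m$ in the formula $u=\bar y+me$ by the rescaled $\tilde m_j$. At the time $t_j+r_j\tau$, this variation has
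$$\zeta[\ell]=-f_j(\tau)\phi,\qquad\zeta[y]=f_j(\tau)e,\qquad\zeta[L_x]=f_j(\tau)d .$$
Uniformly for $t,t'\in A$, we have $w(t)/w(t_j)\to1$ and $\langle d(t),e(t')\rangle/|\kappa(t_j)|\to-1$. Dividing (9) by $w(t_j)|\kappa(t_j)|r_j^{1+\alpha}/\Gamma(\alpha)$ gives
$$\int\phi_jf_j+\tfrac12K(f_j,f_j)\le o(1).$$
The operator $K$ is compact on $L^2(-R,R)$, so (3) holds in the limit. By Lemma 3.1, $m_\infty$ is monotone with values $\pm1$. Finally,
$$\int_{-R}^R|m_j-m_\infty|=\int_{-R}^R(1-m_jm_\infty)\to0,$$
which proves the claim.

Arguing by contradiction, we obtain $c_1>0$ such that (5) holds for every interval $A$ with centre $t\in U$ and length at most $c_1\rho(t)$. Lemma 3.2, rescaled, then gives $c\in(0,1)$ such that
$$m\text{ is monotone on }\big(t-c\rho(t),\,t+c\rho(t)\big)\quad\text{for every }t\in U. \tag{14}$$
This proves 2) when $0<\sigma<1$.

**Step 4. The end points.** Let $\sigma\in\{0,1\}$. Write $m^*(s)$ and $\phi^*(s)$ for the values of $m$ and $\phi$ at $t=s$ if $\sigma=0$, and at $t=1-s$ if $\sigma=1$.

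Suppose $m$ is not constant near $\sigma$. By (14), the jumps of $m^*$ near $0$ form an infinite sequence with $s_{j+1}\le(1-c)s_j$. By (11) and continuity, $\phi^*(s_j)=0=\phi^*(0)$.

If $\sigma=0$, Lemma 2.1 gives
$$\Gamma(\alpha)\big(x(s)-x(0)\big)=s^\alpha\int_0^1(1-r)^{\alpha-1}u(sr)\,dr,$$
$$\Gamma(\alpha)\big(Sq(s)-Sq(0)\big)=s^\alpha\int_0^\infty\big[(r-1)_+^{\alpha-1}-r^{\alpha-1}\big]q(sr)\,dr+o(s^\alpha).$$
If $\sigma=1$, the definitions give
$$\Gamma(\alpha)\big(x(1-s)-x(1)\big)=s^\alpha\int_0^\infty\big[(r-1)_+^{\alpha-1}-r^{\alpha-1}\big]u(1-sr)\,dr,$$
$$\Gamma(\alpha)Sq(1-s)=s^\alpha\int_0^1r^{\beta-1}(1-r)^{\alpha-1}q(1-sr)\,dr .$$

Insert these formulas into (12) with $t=\sigma$, and use (11) and dominated convergence. For some constant $b$ we obtain
$$\Gamma(\alpha)s^{-\alpha}\phi^*(s)=b-\kappa(\sigma)\int_0^\infty\omega(r)m^*(sr)\,dr+o(1).$$
Here $\omega$ is the function of Lemma 3.4, with $\gamma=1$ if $\sigma=0$ and $\gamma=\beta=\alpha$ if $\sigma=1$. Taking $s=s_j$ shows that the integrals converge. This contradicts Lemma 3.4, applied to $m^*$ or $-m^*$. So $m$ is constant near $\sigma$. ∎

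**Remark 4.1.** Neither conclusion holds in general when $\kappa=0$. Take $L=(y^2-1)^2-\psi(t)y$, with $\psi$ smooth and changing sign infinitely often. Minimizing pointwise in $y$, and choosing $x_1$ accordingly, gives a minimizer whose derivative has infinitely many discontinuities.

### 4.4 Existence of minimizers with finitely many corners

We use the following conditions on the Lagrangian, for $t\in[0,1]$ and $x,y,p\in\mathbb R^n$.

**(H1)** There are $a>0$ and $\mu>\mu_0\ge1$ such that
$$L(t,0,y)\ge a|y|^\mu-C,\qquad|L_x(t,x,y)|\le C(1+|x|+|y|)^{\mu_0-1}.$$

**(H2)** If $y\ne y'$ both minimize $L(t,x,\cdot)-\langle p,\cdot\rangle$, then
$$\langle L_x(t,x,y)-L_x(t,x,y'),\,y-y'\rangle<0 .$$

**(H3)** The function $L(t,x,\cdot)-\langle p,\cdot\rangle$ has at most two global minimum points, and $L_{yy}$ is positive definite at each.

Condition (H1) implies the superlinear growth assumed in Section 4.3. Condition (H2) is the strict form of the inequality in Theorem 4.1. It holds, for example, for $L=W(t,y)+V(t,x)-\varepsilon\langle x,y\rangle$ with arbitrary $W$, $V$ and any $\varepsilon>0$.

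**Theorem 4.3.** *Let $0<\beta\le\alpha<1$, and assume (H1) and (H2). Then the minimum in $(P)$ is attained for all $x_0,x_1\in\mathbb R^n$.*

*Proof.* **Step 1. A generalized minimizer.** For large $M$, the generalized curves supported in $\{|y|\le M\}$ form a nonempty, convex, weak-$*$ compact set. The functional $J$ is continuous on it, because $I^\alpha$ maps weak-$*$ convergent sequences in $L^\infty$ to uniformly convergent ones. Let $\nu$ be a minimizer. We bound its support by constants independent of $M$.

By (H1),
$$|L(t,x,y)-L(t,0,y)|\le C(1+|x|+|y|)^{\mu_0}.$$
Put $\Lambda=\int w\,\nu_t[|y|^\mu]$. Jensen's inequality and (2) give $\int w|x|^\mu\le C(1+\Lambda)$. Comparing with the admissible function of constant Caputo derivative, we get
$$a\Lambda-C(1+\Lambda)^{\mu_0/\mu}\le J(\nu)\le C .$$
Hence $\Lambda\le C$ and $|J(\nu)|\le C$.

Differentiating $J$ along segments shows that $\nu$ minimizes the affine functional
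$$\nu'\mapsto\int_0^1 w\,\nu'_t\big[L(t,x(t),y)+\langle Sq(t),y\rangle\big]\,dt$$
over the same set. Without the end constraint, the attainable end values fill a ball with $x_1$ in its interior. The multiplier rule for convex problems therefore gives $k$ such that $\nu$ minimizes $\int w\,\nu'_t[\ell]$ over all families supported in $\{|y|\le M\}$, with $\ell$ as in (8). In particular, for a.e. $t$ we have $\ell(t,y)\le\ell(t,0)$ on the support of $\nu_t$.

If $k\ne0$, compare $\nu$ with the Dirac mass at $y_*=\Gamma(\alpha+1)(x_1-x_0+k/|k|)$. Using (2) and the bound on $\Lambda$, we obtain
$$\Gamma(\alpha)|k|\le\int_0^1w\big\{L(t,x,y_*)+\langle q,I^\alpha(y_*-u)\rangle\big\}\,dt-J(\nu)\le C .$$

Let $N\ge1$ be the least number such that almost every $\nu_t$ is supported in $\{|y|\le N\}$. Then $|x|\le CN$. Because $\beta\le\alpha$, we also have $|p|\le CN^{\mu_0-1}$. The inequality $\ell(t,y)\le\ell(t,0)$ now gives $N^\mu\le CN^{\mu_0}$, so $N\le C$.

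The minimum value is therefore the same for all large $M$. Hence $\nu$ minimizes $J$ among all generalized curves.

**Step 2. The measures $\nu_t$ are Dirac masses.** Let $\psi$ be continuous on $\{|y|\le N\}$, with $|\psi|\le\frac12$. Put $\zeta_\tau=(\psi-\nu_\tau[\psi])\nu_\tau$. Then $\nu_\tau+\zeta_\tau$ is a probability measure, and $\zeta_\tau[\ell]=0$ by Lemma 4.1(a).

Apply (9) to $\zeta$ restricted to $(t-r,t+r)$, where $t$ is a Lebesgue point of both $\zeta[y]$ and $\zeta[L_x]$. Dividing by $r^{1+\alpha}$ and letting $r\to0$ gives
$$\langle\zeta_t[L_x],\zeta_t[y]\rangle\ge0. \tag{15}$$
By separability and homogeneity, for a.e. $t$ this holds for all continuous $\psi$ simultaneously.

Suppose the support of such a $\nu_t$ lies in $Y(t)$ and contains points $y\ne y'$. Take $\psi=\psi_1-\psi_2$, where $\psi_1,\psi_2\ge0$ are supported near $y$ and $y'$ respectively, and $\nu_t[\psi_1]=\nu_t[\psi_2]=1$. As the supports shrink, (15) gives
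$$\langle L_x(t,x(t),y)-L_x(t,x(t),y'),\,y-y'\rangle\ge0,$$
contrary to (H2). So $\nu_t$ is a Dirac mass for a.e. $t$. ∎

**Theorem 4.4.** *Let $0<\beta\le\alpha<1$, and assume (H1)–(H3). If $\beta<\alpha$, assume also that $L(1,x_1,\cdot)$ has only one global minimum point. Then $(P)$ has a minimizer in $PC^\alpha$, and every strong local minimizer belongs to $PC^\alpha$.*

*Without the additional assumption, the derivative of a strong local minimizer is continuous on $[0,1)$ except for corners, and these can accumulate only at $t=1$.*

*Proof.* A minimizer exists by Theorem 4.3. For any strong local minimizer, $p$ is continuous on $[0,1]$. By (H2) and (H3), every $\sigma\in[0,1]$ is either a simple point or a double point with $\kappa(\sigma)<0$. Theorem 4.2 gives the assertion on $[0,1)$, and it covers $\sigma=1$ when $\beta=\alpha$.

If $\beta<\alpha$, then $p(1)=0$ by (8), so the additional assumption makes $\sigma=1$ a simple point. Compactness of $[0,1]$ completes the proof. ∎

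**Example 4.1.** Let $n=1$, $0<\beta\le\alpha<1$ and
$$L=(y^2-1)^2+x^2-\varepsilon xy .$$
The function $L-py$ has the two minimum points $\pm1$ when $p+\varepsilon x=0$. Otherwise it has a single minimum point, with $|y|>1$. Thus (H1) and (H3) hold, and $\kappa=-\varepsilon$.

If $\varepsilon>0$, the minimum is attained for all boundary values. Every minimizer belongs to $PC^\alpha$ if $\beta=\alpha$ or $x_1\ne0$.

If $\varepsilon<0$, Theorem 4.2 shows that the derivative of any strong local minimizer is continuous on $(0,1)$. Since $|u|\ge1$, it has constant sign. So there is no strong local minimizer when $|x_1-x_0|<1/\Gamma(\alpha+1)$.

If $\varepsilon=0$ and $x_0=x_1=0$, take derivatives that alternate rapidly between $\pm1$, corrected by small constants. They show that $\inf J=0$. This value is not attained, since $x=0$ forces $u=0$.

Hence, for zero boundary values, the minimum is attained if and only if $\varepsilon>0$. For $\alpha=\beta=1$ it is attained for no $\varepsilon$, because $\int_0^1x\dot x\,dt=0$.

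**Example 4.2.** The additional assumption in Theorem 4.4 cannot be omitted. Let
$$L=(y^2-1)^2-\varepsilon xy,\qquad x_0=x_1=0,\qquad0<\beta<\alpha<1,\qquad\alpha B(\alpha,\beta)>2 .$$
The last inequality holds whenever $\beta\le\alpha/2$, since $B(\alpha,\beta)>1/\beta$. For $\varepsilon>0$, conditions (H1)–(H3) hold and a minimizer exists. We show that for small $\varepsilon>0$, every strong local minimizer has infinitely many corners.

Here $q=-\varepsilon u$. Put
$$\psi=p+\varepsilon x=k(1-t)^{\alpha-\beta}+\varepsilon(Su+x).$$
By Lemma 4.1(a), almost everywhere
$$|u|\ge1,\qquad u\psi\ge0,\qquad4u(u^2-1)=\psi .$$
Let $N=\|u\|_\infty$. Since $x(1)=0$, (K1) and (2) give
$$|x(t)|\le\frac{2N(1-t)^\alpha}{\Gamma(\alpha+1)},\qquad|Su(t)|\le CN(1-t)^\alpha. \tag{16}$$

Because $x(0)=x(1)$, the function $u$ takes both signs, so $\psi$ has a zero in $(0,1)$. By (16), $|k|\le C\varepsilon N$. Hence $4N(N^2-1)\le C\varepsilon N$, that is, $N^2\le1+C\varepsilon$, with $C$ depending only on $\alpha$ and $\beta$.

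Suppose there are only finitely many corners. There is at least one, since $u$ changes sign. Let $\sigma$ be the last, so that $\psi(\sigma)=0$. Replacing $x$ by $-x$ if necessary, we may assume $u\ge1$ on $(\sigma,1)$. There $\psi\ge0$. Dividing by $(1-t)^{\alpha-\beta}$ and letting $t\to1$ gives $k\ge0$. By (2) and (16),
$$0=\psi(\sigma)\ge\frac{\varepsilon(1-\sigma)^\alpha}{\Gamma(\alpha+1)}\big(\alpha B(\alpha,\beta)-2N\big).$$
The right side is positive for small $\varepsilon$, a contradiction. By Theorem 4.4, the corners form an infinite sequence tending to $1$.

## 5 Conclusion

For $0<\alpha<1$, the corners of a minimizer obey a third condition, $\kappa\le0$. For $\beta\le\alpha$ its strict form gives existence without convexity, in any dimension. For nondegenerate double-well Lagrangians with $\beta=\alpha$, it also shows that the class $PC^\alpha$, in which the necessary conditions of [13, 14] are stated, contains all strong local minimizers with bounded Caputo derivative. The opposite strict inequality forbids any passage between the wells.

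Two questions remain open. The first is the exact range of $\beta<\alpha$ for which corners can accumulate at the final time. The second is whether corners remain isolated when three or more wells compete at the same instant.
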